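\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Epath}{\mathbb{E}_{\mathrm{path}}}
\newcommand{\Erf}{\mathbb{E}_{\mathrm{rf}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\HM}{\mathcal{H}^{\mathrm{M}}_N}
\newcommand{\HR}{\mathcal{H}^{\mathrm{R}}_N}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Feeding Back the Previous Action Removes the Curse of Dimensionality for Random Feature Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random feature neural network (RFNN) has a frozen random hidden layer and a trainable readout. Existing bounds for RFNN policies in stochastic control are polynomial in the dimension only under a Fourier condition on the unknown benchmark policy. We show that without such a condition the answer depends on whether the network sees its own previous action. For Markov RFNN policies the curse of dimensionality occurs. In the standard semilinear control problem in dimension $d$, with a single ReLU as terminal cost, every readout of $N$ features has objective gap at least $c(\log d/\log N)^7$ when $d\le N\le\exp(d^{1/3}/10)$. This holds on every time grid and with no bound on the weights. When the previous action is added to the input, the same architecture with the same feature law tracks any fully trained ReLU network of fixed depth, using polynomially many features and decision dates. One scalar action is enough memory. With auxiliary outputs, the depth may be arbitrary. Consequently, for every $1$-Lipschitz terminal cost that fixed-depth networks approximate efficiently, empirical minimization over the readout solves the semilinear problem to accuracy $\eps$, with width, number of dates and number of paths polynomial in $d$ and $1/\eps$. Nothing is assumed about the optimal policy.
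\end{abstract}

\section{Introduction}

High-dimensional stochastic control problems are often solved by minimizing a simulated cost over a parametric family of feedback maps \cite{HanE,Bachouch,Buehler}. He, Filipovi\'c and Gonon \cite{HFG} take this family to be a random feature neural network (RFNN), in which only the readout is trained. They bound the objective gap to a benchmark policy by a multiple of $N^{-1/2}+\sqrt{N(1+\log N)/n}$, for width $N$ and $n$ simulated paths. The approximation constant is polynomial in the dimension if certain Fourier integrals of the benchmark are. For Black--Scholes type equations, a condition of this kind can be verified from the data \cite{Gonon}. In control it is a hypothesis on the unknown solution. This leaves open whether RFNN policies overcome the curse of dimensionality, and how much they lose against fully trained networks.

In this paper, we show that both answers depend on an input that dynamic programming regards as irrelevant, the previous action. We compare
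\begin{equation}\label{eq:two}
\alpha_t=H(X_t,t)\quad\text{(Markov)}
\qquad\text{and}\qquad
\alpha_t=H(X_t,\alpha_{t-1},t)\quad\text{(recurrent)},
\end{equation}
where $H$ is an RFNN with the feature law of \cite{HFG}. Both forms appear in the hedging experiments of that paper, which drop the previous holding when there are no transaction costs. Our main example is the semilinear problem of \cite{Bachouch,HFG}, with optimal value $J^\star$.

We first prove a lower bound for Markov policies. If the terminal cost is a single ReLU and $d\le N\le\exp(d^{1/3}/10)$, then with high probability every readout satisfies
\begin{equation}\label{eq:introlower}
J(H)-J^\star\ge c\Bigl(\frac{\log d}{\log N}\Bigr)^7
\end{equation}
(Theorem~\ref{thm:lower}). Hence no estimate of the form $d^CN^{-\gamma}$ holds for the gap to the optimal value. Mean-square lower bounds from regression do not imply \eqref{eq:introlower}. A policy clips its readout and can steer the state away from regions where the readout is poor, so large errors on a small set may cost little. We therefore show that random ridge functions fail to approximate the optimal feedback even in probability.

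Our main result is that recurrent policies escape this bound. For every ReLU network $F$ of fixed depth, there is a readout of polynomially many random features whose actions follow $F$ along every H\"older path, once the number of decision dates is polynomially large (Theorem~\ref{thm:tracking}). The random features only have to represent cubic polynomials with slowly varying coefficients. The policy uses short stretches of time to evaluate $F$ one neuron after another, keeping all intermediate results in the action itself, and holds the result in between. With auxiliary outputs the same is true of well-conditioned networks of any depth (Theorem~\ref{thm:deep}).

Two consequences follow. For controlled diffusions, including those with controlled volatility, the Fourier condition can be replaced by approximability through fully trained networks of any fixed depth (Theorem~\ref{thm:general}). For the semilinear problem no condition on the optimal policy is needed, and the empirical minimizer $\widehat H$ satisfies
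\begin{equation}\label{eq:introupper}
\Epath[J(\widehat H)]-J^\star\le\eps
\qquad\text{with}\qquad N,\ T,\ n\le(d/\eps)^{C},
\end{equation}
where $T$ is the number of decision dates (Theorems~\ref{thm:semilinear} and~\ref{thm:erm}). The problem in \eqref{eq:introlower} is covered by \eqref{eq:introupper}. At accuracy $d^{-3}$, the previous action thus reduces the required width from more than $\exp(d^{1/3}/10)$ to a polynomial in $d$.

\section{Related Work}

\paragraph{Direct policy optimization.}
Error analyses for policies trained on complete trajectories include \cite{ReppenSoner,Bokanowski,HFG}. We take the policy class and the control example from \cite{HFG}, and our statistical step follows its covering argument. Fully trained networks are known to avoid the curse of dimensionality for Kolmogorov equations and for some control problems \cite{Grohs,ReisingerZhang}. Those proofs turn a Monte Carlo formula into a network, and we use this device for the Hopf--Cole formula. It produces hidden weights that depend on the problem, so it does not by itself apply to random features.

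\paragraph{Lower bounds for random features.}
Barron \cite{Barron} showed that fixed linear spaces approximate Fourier classes poorly in high dimension. Yehudai and Shamir \cite{YehudaiShamir} proved that random features cannot efficiently fit one neuron unless the weights are exponentially large, and Kamath, Montasser and Srebro \cite{Kamath} removed the weight restriction. The principle that $d^k$ random features behave like polynomials of degree $k$ is developed in \cite{Ghorbani}, and related width bounds are in \cite{Hsu}. These results measure the mean-square error of a linear readout. As noted in \cite{Kamath}, strong bounds for thresholded readouts of arbitrary features run into open problems in circuit complexity. Our bound allows clipping and an exceptional set because it uses the ridge form of the features and the near-orthogonality of their directions.

\paragraph{Random networks with output feedback.}
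Feedback is known to increase the power of fixed recurrent circuits \cite{Maass,Ehlers}. The closest result is that of Gonon, Grigoryeva and Ortega \cite[Section~6]{GGO}, who approximate regular state-space systems at rate $N^{-1/2}$ by random networks with output feedback. There the feedback supplies memory that the target system already has, and the features must approximate its state map. Here the target has no memory, and the features provably cannot approximate it. We use the importance sampling construction of readouts from \cite{RahimiRecht,GGO,Gonon}. Evaluating a network sequentially with one physical neuron was proposed in \cite{Stelzer}, where delay lines store whole layers.

\paragraph{Computation with few registers.}
Barrington \cite{Barrington} and Ben-Or and Cleve \cite{BenOrCleve} evaluate formulas with a constant number of registers by running subroutines forward and backward. The reuse of memory that is already occupied is the subject of catalytic computation \cite{Buhrman}. Proposition~\ref{prop:register} adapts this idea to one real register of limited precision, driven by a cubic differential equation. Producing new vector fields by conjugating flows is a classical tool of geometric control, applied to learning in \cite{AgrachevSarychev}.

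\section{Basic Setup}

\subsection{Finite Horizon Stochastic Control Problem}

Let $d\ge2$, let $B$ be a standard Brownian motion, and let $\Ac=[-2,2]^r$. Vector norms $|\cdot|$ are Euclidean. An adapted $\Ac$-valued action process $\alpha$ drives the state
\begin{equation}\label{eq:sde}
dX(s)=\mu(X(s),\alpha(s))\,ds+\Sigma(X(s),\alpha(s))\,dB(s),\qquad X(0)=0\in\R^d,\quad s\in[0,1].
\end{equation}
As in \cite{HFG}, the objective is $J=\inf_{\beta\in\mathcal B}\Epath[\mathcal L(\beta,X,\alpha)]$ for a trajectory loss $\mathcal L$. Decision date $t\in\{1,\ldots,T\}$ occurs at time $s_t=(t-1)/T$, and a policy holds its action $\alpha(s)=\alpha_t$ on $[s_t,s_{t+1})$. A benchmark feedback $H^\star(x,s)$ acts in continuous time.

The \emph{semilinear problem} has $r=d$ and
\begin{equation}\label{eq:semilinear}
dX=2\alpha\,ds+\sqrt2\,dB,\qquad J=\Epath\Bigl[\int_0^1|\alpha(s)|^2ds+g(X(1))\Bigr],
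\end{equation}
where $g$ is $1$-Lipschitz. For held actions this is exactly the discrete dynamics and objective used in \cite{HFG}. The Hopf--Cole function $v(x,s)=-\log\E[e^{-g(x+\sqrt2B(1-s))}]$ solves $\partial_sv+\Delta v=|\nabla v|^2$ for $s<1$ and has $|\nabla v|\le1$. Put $H^\star=-\nabla v$ and $J^\star=v(0,0)$. By It\^o's formula, every action process satisfies
\begin{equation}\label{eq:verification}
J-J^\star=\Epath\int_0^1|\alpha(s)-H^\star(X(s),s)|^2\,ds .
\end{equation}

\subsection{Random Feature Neural Network Policies}

Let $\sigma(y)=\max\{y,0\}$. An RFNN with input $(z,t)\in\R^{m-1}\times\R$ is a map
\begin{equation}\label{eq:rfnn}
H(z,t)=\operatorname{clip}\Bigl(b^{\rm out}+\sum_{k=1}^Nw_k\,\sigma\bigl(A_k^\top(z,t)+b_k\bigr)\Bigr),
\end{equation}
where $\operatorname{clip}$ is the coordinatewise projection onto $\Ac$. The hidden parameters $(A_k,b_k)$ are random, and the readout consists of $W=(w_1,\ldots,w_N)\in\R^{r\times N}$ and $b^{\rm out}\in\R^r$. Expectation over the features is written $\Erf$.

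The \emph{Markov class} $\HM$ has $m=d+1$ and $\alpha_t=H(X(s_t),t)$, with no restriction on the readout. The \emph{recurrent class} $\HR$ has $m=d+r+1$ and
\begin{equation}\label{eq:recurrent}
\alpha_t=H(X(s_t),\alpha_{t-1},t),\qquad\alpha_0=0,\qquad b^{\rm out}=0,\qquad\|W\|_F\le T^9/\sqrt N .
\end{equation}
No input is rescaled, and the same readout is used at all dates.

\subsection{Assumptions}

The feature law is the one used in \cite{Gonon,HFG}, and it is in force throughout.

\begin{assumption}\label{ass:features}
The hidden parameters are independent, with $A_k\sim t_5(0,I_m)$ and with $b_k$ of Student density $\pi_b(b)=(2+b^2)^{-3/2}$.
\end{assumption}

We write a generic hidden weight as $A=\varrho\,(\gamma,\gamma_0)$, where $(\gamma,\gamma_0)\in\R^{m-1}\times\R$ is standard Gaussian and $5/\varrho^2$ is an independent $\chi^2_5$ variable.

For $S\ge2$, let $\Nc(D,S)$ be the set of ReLU networks with at most $D$ hidden layers in which all layer dimensions, including input and output, and the absolute values of all parameters are at most $S$. A function $f$ on $\R^d$ is \emph{$(D,p)$-expressible} if for each $R\ge2$ some network in $\Nc(D,(dR)^p)$ is within $1/R$ of $f$ on $\{|x|\le R\}$. For a function of $(x,s)$ we require this on $\{|x|\le R,\ 0\le s\le1-1/R\}$. We always take $p\ge1$.

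The next assumption is used only in Theorem~\ref{thm:general}.

\begin{assumption}\label{ass:general}
The coefficients $\mu$ and $\Sigma$ are $L_0$-Lipschitz, with the Frobenius norm for $\Sigma$. Moreover $r\le d^p$, $|\mu(0,0)|+\|\Sigma(0,0)\|_F\le d^p$, and for all $\beta$,
\[
|\mathcal L(\beta,X,\alpha)-\mathcal L(\beta,\widetilde X,\widetilde\alpha)|\le d^p\bigl(\|X-\widetilde X\|_\infty+\|\alpha-\widetilde\alpha\|_{L^2(0,1)}\bigr).
\]
The benchmark $H^\star$ is measurable, $[-1,1]^r$-valued, $L_0$-Lipschitz in $x$ and $(D,p)$-expressible, and $J(H^\star)$ is finite.
\end{assumption}

For the semilinear problem we need a condition on the data only.

\begin{assumption}\label{ass:terminal}
The terminal cost $g$ is $1$-Lipschitz and $(D,p)$-expressible.
\end{assumption}

This holds with absolute $D$ and $p$ for $g(x)=\sigma(u^\top x)$ with $|u|=1$. By piecewise linear interpolation of the square and the logarithm, it also holds for the cost $\log((1+|x|^2)/2)$ of \cite{Bachouch,HFG}.

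\section{Theory}

All proofs are in Appendix~\ref{app:proofs}. The letters $c$ and $C$ denote positive absolute constants unless a dependence is stated.

\subsection{Properties of RFNN}

We begin with a limitation of a single RFNN evaluation. For an integer $\ell\ge1$ and $f:\R\to\R$, define
\[
e_i=\bigl(\cos(\pi i/\ell),\sin(\pi i/\ell)\bigr),\qquad
\mathsf Df(z)=\sum_{i=0}^{2\ell-1}(-1)^if(z^\top e_i),\qquad z\in\R^2 .
\]
The operator $\mathsf D$ annihilates polynomials of degree less than $\ell$. A ridge function on which it is large cannot be cancelled by ridge functions in nearly orthogonal directions, even outside a small set.

\begin{proposition}\label{prop:ridge}
There is an absolute $N_0$ with the following property. Let $N\ge N_0$, and let $u_1,\ldots,u_N\in\R^d$ be unit vectors with $|u_i^\top u_j|\le\rho$ for $i\ne j$, where
\begin{equation}\label{eq:coherence}
\rho\log N\le1/8,\qquad(2\rho)^\ell\le N^{-5}.
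\end{equation}
Let $f_1,\ldots,f_N:\R\to\R$ be measurable, and suppose that $\Pp(|\mathsf Df_1(Z)|\ge\lambda_0)>1/400$ for some $\lambda_0>0$ and a standard Gaussian $Z\in\R^2$. Then a standard Gaussian $G\in\R^d$ satisfies
\[
\Pp\Bigl(\Bigl|\sum_{j=1}^Nf_j(u_j^\top G)\Bigr|\ge\frac{\lambda_0}{50\ell}\Bigr)\ge\frac1{1000\ell}.
\]
\end{proposition}

On the other hand, the features do represent low-degree monomials whose coefficients vary slowly with the date.

\begin{proposition}\label{prop:monomial}
Let $M,K\ge1$, $1\le\Theta\le T$ and $\kappa=\Theta/T$. Let $\chi\in C_c^\infty((0,\Theta))$ satisfy $|\chi|,|\chi'|,|\chi''|\le K$, and let $z^\nu$ be a monomial of degree at most three. There is a function $w$ of $(\varrho,\gamma,\gamma_0,b)$ such that, for $|z|\le M$ and $0\le t\le T$,
\begin{equation}\label{eq:monomial}
\bigl|\Erf[w\,\sigma(A^\top(z,t)+b)]-\chi(\kappa t)z^\nu\bigr|\le C\kappa K\Theta^3M^4,
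\qquad
\Erf[w^2(1+|A|^2+b^2)]\le CmK^2T^{14}.
\end{equation}
Each coordinate $z_i$ has an exact representation of this form, with $\Erf[w^2(1+|A|^2+b^2)]\le Cm$.
\end{proposition}

A recurrent policy can therefore imitate a polynomial differential equation for its action. We now describe what one scalar equation of this type can compute. An \emph{instruction} is a polynomial $P(y,a)=\omega^\top y+h(a)$, where $y$ is an input vector, $a\in\R$ is the \emph{register}, and $\deg h\le3$. A \emph{program} is a list $P_1,\ldots,P_k$ of instructions. Fix a smooth $1$-periodic function $\varphi\ge0$ that vanishes near the integers and has integral one over a period. The vector field of the program is
\[
P(\tau,y,a)=\varphi(\tau)P_i(y,a),\qquad i-1\le\tau\le i .
\]
Its exact flow is the composition of the time-one flows of the instructions. The \emph{defect} of a Lipschitz path $a:[0,k]\to\R$ on input $y$ is
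\begin{equation}\label{eq:defect}
\int_0^k|\dot a(\tau)-P(\tau,y,a(\tau))|\,\mathbf 1\{|a(\tau)|\le3/2\}\,d\tau .
\end{equation}
The program \emph{sends $a_0$ to $a_1$ up to $\delta$ at cost $K$} on input $y$ if its length and the absolute values of its coefficients are at most $K$, and every path from $a_0$ with defect at most $1/K$ ends within $\delta$ of $a_1$. Thus the cost also measures the precision with which the program has to be executed.

\begin{proposition}\label{prop:register}
For each $D\ge0$ there is $q_D$ with the following property. Let $R\ge1$ and $0<\delta\le1/12$. Let $f\in\Nc(D,S)$ be scalar valued, let $|\vartheta|\le1$, and suppose that $|\vartheta f(y)|\le1$ whenever $\|y\|_\infty\le R$. Then one program sends $a_0$ to $a_0+\vartheta f(y)$ up to $\delta$ at cost $(SR/\delta)^{q_D}$, for all $|a_0|\le1/4$ and all $\|y\|_\infty\le R$.
\end{proposition}

The last two propositions give our main theorem. Let $\mathcal X_R$ be the set of paths $x:[0,1]\to\R^d$ with $x(0)=0$ and $|x(s)-x(s')|\le R|s-s'|^{1/4}$ for all $s,s'$.

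\begin{theorem}\label{thm:tracking}
For each $D$ there is $q$ with the following property. Let $F\in\Nc(D,S)$ map $\R^{d+1}$ into $[-1,1]^r$, let $R\ge1$ and $0<\eps\le1/2$, and suppose that
\[
T\ge(SR/\eps)^q,\qquad N\ge T^{25}.
\]
With probability at least $1-1/T$ over the features, there is $H\in\HR$ such that for every $x\in\mathcal X_R$ the actions $\alpha_t=H(x(s_t),\alpha_{t-1},t)$ satisfy
\begin{equation}\label{eq:tracking}
\int_0^1|\alpha(s)-F(x(s),s)|^2\,ds\le\eps .
\end{equation}
\end{theorem}

The estimate holds for all paths at once, so it also applies when the actions influence the path. If the policy may feed back outputs that are not actions, the dependence of the exponent on the depth disappears.

\begin{theorem}\label{thm:deep}
In Theorem~\ref{thm:tracking}, let $S$ be an integer and $D\le S$. Suppose that the hidden activations of $F$ are at most $S$ on $[-R,R]^{d+1}$, and that every composition of consecutive layers is $S$-Lipschitz. Give the RFNN $2S$ further outputs, which are clipped and fed back like the actions. Then the conclusion holds with an absolute exponent $q$.
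\end{theorem}

\subsection{Approximation error}

We now pass to the control objective, starting with the Markov class.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ with the following property. Consider the semilinear problem with $d\ge d_0$ and $g(x)=\sigma(u^\top x)$ for a fixed unit vector $u$. Let $d\le N\le\exp(d^{1/3}/10)$. With probability at least $1-\exp(-d^{1/3}/4)$ over the features, for every $T\ge2$,
\[
\inf_{H\in\HM}J(H)-J^\star\ge c\Bigl(\frac{\log d}{\log N}\Bigr)^7 .
\]
\end{theorem}

\begin{remark}
The proof uses only the directions of the state components of the $A_k$. The bound therefore persists if the readout changes with the date, or if biases and activation functions are trained. It covers coordinate-specific features when $N$ counts all of them. It also covers the grow-and-prune method PRFL of \cite{HFG} with Markov inputs, when $N$ counts all inspected features. In contrast, if $u$ is a coordinate vector the problem is one-dimensional, so the width needed by a fully trained network does not depend on $d$.
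\end{remark}

For the recurrent class, Theorem~\ref{thm:tracking} and a mean-square stability estimate give the following bound.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:general} there is $q=q(D,p,L_0)$ with the following property. If $0<\eps\le1/2$, $T\ge(d/\eps)^q$ and $N\ge T^{25}$, then with probability at least $1-1/T$ some $H\in\HR$ satisfies $|J(H)-J(H^\star)|\le\eps$.
\end{theorem}

In the semilinear problem, expressibility passes from the terminal cost to the optimal feedback. Identity \eqref{eq:verification} takes the place of the stability estimate, so the feedback need not be Lipschitz.

\begin{theorem}\label{thm:semilinear}
For the semilinear problem under Assumption~\ref{ass:terminal} there is $q=q(D,p)$ with the following property. If $0<\eps\le1/2$, $T\ge(d/\eps)^q$ and $N\ge T^{25}$, then with probability at least $1-1/T$,
\[
\inf_{H\in\HR}J(H)-J^\star\le\eps .
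\]
\end{theorem}

\subsection{Statistical error}

Let $\widehat J_n$ be the average of the loss in \eqref{eq:semilinear} over $n$ independent Brownian paths, drawn independently of the features. It is continuous on the compact set of readouts in \eqref{eq:recurrent}, so it has a measurable minimizer $\widehat H\in\HR$. The pathwise stability constant of this class may be exponential in $T$. As in \cite{HFG}, only its logarithm enters the statistical error.

\begin{theorem}\label{thm:erm}
Under the hypotheses of Theorem~\ref{thm:semilinear}, with probability at least $1-2/T$ over the features, for every $n\ge1$,
\[
\Epath[J(\widehat H)]-J^\star\le\eps+C\sqrt{\frac{d^3NT\log(nN)}{n}} .
\]
\end{theorem}

Taking $T=\lceil(d/\eps)^q\rceil$, $N=T^{25}$ and $n$ a sufficiently large power of $d/\eps$ gives a gap of at most $2\eps$. This proves \eqref{eq:introupper}.

\begin{remark}
These results concern approximation and sample size. They do not show that gradient descent finds $\widehat H$. The exponents are large and have not been optimized, and we do not claim that the power $7$ is sharp. The constructed actions oscillate while they compute, so losses that charge their total variation, such as proportional transaction costs, are not covered.
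\end{remark}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:ridge}}
\begin{proof}
Let $\mathbf G$ be a standard Gaussian $d\times2$ matrix. Put $Z_j=\mathbf G^\top u_j$, $\xi_j=\mathsf Df_j(Z_j)$ and $Y=\sum_j\xi_j$. Then $Y$ is the alternating sum of the values of $x\mapsto\sum_jf_j(u_j^\top x)$ at the $2\ell$ standard Gaussian vectors $\mathbf Ge_i$. By a union bound it suffices to prove
\begin{equation}\label{eq:goal}
\Pp(|Y|\ge\lambda_0/25)\ge1/500 .
\end{equation}

\emph{Step 1: two decorrelation estimates.} Let $\phi:\R\to[-1,1]$ be odd, and let $U$ be a function of at most three of the $\xi_i$, $i\ne j$, with $|U|\le1$. We claim that
\begin{equation}\label{eq:odd}
|\E[\phi(\xi_j)U]|\le N^{-5}.
\end{equation}
Rotation by $\pi/\ell$ changes the sign of $\mathsf Df_j$, and hence of $\phi\circ\mathsf Df_j$. A polynomial on $\R^2$ of degree less than $\ell$ has only angular frequencies of modulus less than $\ell$, so its alternating sum over the $2\ell$ rotations is zero. Therefore $\phi\circ\mathsf Df_j$ is orthogonal to these polynomials, and its Hermite expansion starts at degree at least $\ell$. The Gram matrix of up to three of the $u_i$ has smallest eigenvalue at least $1-2\rho\ge3/4$. The projection of $u_j$ onto their span thus has norm $\rho'\le2\rho$. Conditioning on the corresponding $Z_i$ acts on functions of $Z_j$ as the Gaussian noise operator with parameter $\rho'$, which multiplies the Hermite component of degree $k$ by $(\rho')^k$. The conditional expectation of $\phi(\xi_j)$ therefore has $L^2$ norm at most $(2\rho)^\ell$, and \eqref{eq:odd} follows.

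Next let $U,U'\in[0,1]$ be functions of $\xi_i$ and $\xi_j$ respectively, with $i\ne j$. Two-function Gaussian hypercontractivity \cite[Chapter~11]{ODonnell} gives
\[
\E[UU']\le\|U\|_{1+\rho}\|U'\|_{1+\rho}\le(\E U\,\E U')^{1/(1+\rho)}.
\]
For $N^{-5}\le x\le1$ we have $x^{1/(1+\rho)}\le xN^{5\rho}\le2x$ by \eqref{eq:coherence}. Using monotonicity for smaller $x$, we obtain
\begin{equation}\label{eq:even}
\E[UU']\le2\,\E U\,\E U'+N^{-4}.
\end{equation}

\emph{Step 2: truncation.} Let $\lambda$ be the infimum of all $\lambda'$ with $\sum_j\Pp(|\xi_j|>\lambda')\le1/400$. The hypothesis on $f_1$ gives $\lambda_0\le\lambda<\infty$. After rescaling we may assume $\lambda=1$, and it suffices to prove \eqref{eq:goal} with $\lambda_0=1$. We have
\begin{equation}\label{eq:level}
\sum_j\Pp(|\xi_j|>1)\le\frac1{400}\le\sum_j\Pp(|\xi_j|\ge1).
\end{equation}
Put $\bar\xi_j=\xi_j\mathbf 1\{|\xi_j|\le1\}$, $\bar Y=\sum_j\bar\xi_j$ and $V=\sum_j\E\bar\xi_j^2$.

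\emph{Step 3: the case $V\ge1/100$.} Expand the powers of $\bar Y$. Apply \eqref{eq:odd} to the terms in which some index occurs exactly once, and \eqref{eq:even} to the terms $\bar\xi_i^2\bar\xi_j^2$. This gives
\[
\E\bar Y^2\ge V-N^{-3},\qquad\E\bar Y^4\le V+6V^2+4/N .
\]
By the Paley--Zygmund inequality, $\Pp(\bar Y^2\ge\frac14\E\bar Y^2)\ge\frac9{16}\cdot\frac1{106}-o(1)$ as $N\to\infty$, uniformly in $V\ge1/100$. Hence $\Pp(|\bar Y|\ge1/25)\ge1/200$ for large $N$. Since $\Pp(Y\ne\bar Y)\le1/400$ by \eqref{eq:level}, this proves \eqref{eq:goal}.

\emph{Step 4: the case $V<1/100$.} Let $E_j=\{|\xi_j|\ge1\}$ and $\bar p=\sum_j\Pp(E_j)$. By \eqref{eq:level}, $1/400\le\bar p\le1/400+V\le1/80$. Estimates \eqref{eq:odd} and \eqref{eq:even} give
\[
\Pp\Bigl(E_j\cap\bigcup_{i\ne j}E_i\Bigr)\le2\bar p\,\Pp(E_j)+N^{-3},\qquad
\E\Bigl[\mathbf 1_{E_j}\Bigl(\sum_{i\ne j}\bar\xi_i\Bigr)^2\Bigr]\le2V\Pp(E_j)+2N^{-3}.
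\]
Consider the event that $E_j$ occurs, no other $E_i$ occurs, and $|\sum_{i\ne j}\bar\xi_i|<1/2$. These events are disjoint, and $|Y|\ge1/2$ on each of them. By Markov's inequality their total probability is at least $\bar p(1-2\bar p-8V)-9N^{-2}$, which exceeds $1/500$ for large $N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:monomial}}
\begin{proof}
Let $k\le3$ be the degree of $z^\nu$. Take the $k$-fold antiderivative of $\chi$ that vanishes on $(-\infty,0]$, and multiply it by a smooth cutoff that passes from one to zero on $[\Theta,\Theta+1]$. The result $\Phi$ is supported in $[0,\Theta+1]$. It satisfies $\Phi^{(k)}=\chi$ on $[0,\Theta]$ and $|\Phi^{(j)}|\le CK\Theta^3$ for $j\le k+2$.

Let $E_0=\{\varrho,\gamma_0\in[1,2]\}$ and $\omega=\kappa/(\varrho\gamma_0)$. With $\mathrm{He}_\nu$ the multivariate probabilists' Hermite polynomial, define
\[
w=\frac{\mathbf 1_{E_0}}{\Pp(E_0)}\Bigl(\frac{\gamma_0}{\kappa}\Bigr)^k\mathrm{He}_\nu(\gamma)\,\frac{\omega^2\Phi''(-\omega b)}{\pi_b(b)} .
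\]
We have $\int\omega^2\Phi''(-\omega b)\sigma(y+b)\,db=\Phi(\omega y)$ and $\omega A^\top(z,t)=\kappa t+\kappa\gamma^\top z/\gamma_0$. Integrating over $b$, and then using Gaussian integration by parts in $\gamma$, gives
\[
\Erf[w\,\sigma(A^\top(z,t)+b)]=z^\nu\,\Erf\bigl[\Phi^{(k)}(\kappa t+\kappa\gamma^\top z/\gamma_0)\bigm|E_0\bigr].
\]
The bound on $\Phi^{(k+1)}$ yields the first estimate in \eqref{eq:monomial}. Where $w\ne0$, we have $\kappa/4\le\omega\le1$ and $|b|\le8T$, so $1/\pi_b(b)\le CT^3$. Thus $|w|\le C\kappa^{-3}K\Theta^3T^3|\mathrm{He}_\nu(\gamma)|=CKT^6|\mathrm{He}_\nu(\gamma)|$. Since $\varrho,\gamma_0\le2$ there, the second estimate follows.

For $z_i$, let $E_1=\{\varrho\in[1,2],\,|b|\le1\}$ and $w=2\gamma_i\mathbf 1_{E_1}/(\varrho\,\Pp(E_1))$. Changing the sign of $(\gamma,\gamma_0,b)$ changes the signs of $w$ and of $y=A^\top(z,t)+b$. As $\sigma(y)-\sigma(-y)=y$, we obtain $\Erf[w\sigma(y)]=\frac12\Erf[wy]=z_i$. The moment bound is immediate.
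\end{proof}

\subsection{Proof of Proposition~\ref{prop:register}}
\begin{proof}
Restricting a path does not increase its defect. Programs can therefore be concatenated, and the sum of their costs is a cost for the concatenation.

\emph{Step 1: short programs.} For instructions $P_i=\omega_i^\top y+h_i(a)$, put $\Lambda=\sum_i\max_{|a|\le3/2}|h_i'(a)|$. Suppose that the exact solution from $a_0$ stays in $[-4/3,4/3]$ and that $\eta e^\Lambda<1/6$. Gronwall's inequality, applied up to the first exit from $[-3/2,3/2]$, shows that
\begin{equation}\label{eq:gronwall}
\text{every path from $a_0$ with defect at most $\eta$ stays within $\eta e^\Lambda$ of the exact solution.}
\end{equation}
For $D=0$ the function $f$ is affine, and the single instruction $\vartheta f(y)$ proves the claim.

\emph{Step 2: a ReLU vector field.} For $\lambda\ge1$ and $|\theta|\le1$, consider the three instructions
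\begin{equation}\label{eq:kink}
(\log\lambda)(a-a^3),\qquad\tfrac\theta2(1+a)(1-a^2),\qquad-(\log\lambda)(a-a^3).
\end{equation}
Their flows preserve $[-1,1]$, and $\Lambda\le12\log\lambda+6$. The first has time-one map $Z(a)=\lambda a/\sqrt{1+(\lambda^2-1)a^2}$, and the third has time-one map $Z^{-1}$. The exact flow $\Psi$ of \eqref{eq:kink} is therefore the time-$\theta$ flow of
\[
V(a)=\frac{(1+Z(a))(1-Z(a)^2)}{2Z'(a)}=\frac{1-a^2}2\Bigl(a+\sqrt{a^2+(1-a^2)\lambda^{-2}}\Bigr).
\]
On $[-1,1]$ we have $|V|\le1$ and $|V(a)-\sigma(a)|\le|a|^3+1/\lambda$. Hence
\begin{equation}\label{eq:kinkflow}
|\Psi(a)-a-\theta\sigma(a)|\le|\theta|\bigl(|\theta|+(|a|+|\theta|)^3+1/\lambda\bigr).
\end{equation}

\emph{Step 3: induction on the depth.} Let $f$ have $D\ge1$ hidden layers, and write $f=c_0+\sum_{j=1}^kc_j\sigma(v_j)$ with $k\le S$ and $v_j\in\Nc(D-1,S)$. For $\|y\|_\infty\le R$, the number $M=RS^{3D+3}$ bounds $S$, each $|v_j(y)|$, and $1+|c_0|+\sum_j|c_jv_j(y)|$. Set $\zeta=\delta/(100M^3)$. The program consists of the following operations, each carried out up to $\zeta^4$.
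\begin{enumerate}
\item Multiply the register by $\zeta^3$, using the instruction $3(\log\zeta)a$. Then add the constant $\zeta^3\vartheta c_0$.
\item For $j=1,\ldots,k$: add $\zeta v_j(y)$, apply \eqref{eq:kink} with $\theta=\vartheta c_j\zeta^2$ and $\lambda=\zeta^{-2}$, and add $-\zeta v_j(y)$. The two additions use the induction hypothesis.
\item Multiply the register by $\zeta^{-3}$, using the instruction $-3(\log\zeta)a$.
\end{enumerate}
Let $a_j=a_0+\vartheta(c_0+\sum_{i\le j}c_i\sigma(v_i(y)))$ for $1\le j\le k$. We claim that after round $j$ the register is within $(2+3jM^2)\zeta^4$ of $\zeta^3a_j$. This error is at most $4M^3\zeta^4\le\zeta^3$. Before the first round, the register is within $2\zeta^4$ of $\zeta^3(a_0+\vartheta c_0)$.

Inductively, round $j$ starts from a value of modulus at most $2M\zeta^3$. After the first addition the register holds a value $a$ with $|a-\zeta v_j(y)|\le3M\zeta^3$ and $|a|\le2M\zeta$. Since $|\theta|\le M\zeta^2$ and $\theta\sigma(\zeta v_j)=\zeta^3\vartheta c_j\sigma(v_j)$, estimate \eqref{eq:kinkflow} gives
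\[
\bigl|\Psi(a)-a-\zeta^3\vartheta c_j\sigma(v_j(y))\bigr|\le M\zeta^2\bigl(M\zeta^2+27M^3\zeta^3+\zeta^2+3M\zeta^3\bigr)\le2M^2\zeta^4 .
\]
Both additions start in $[-1/4,1/4]$ and have $|\zeta v_j|\le1$, so the induction hypothesis applies to them. They cancel each other up to their execution errors. The three execution errors total at most $3\zeta^4\le M^2\zeta^4$, and the claim follows.

In the last operation the exact solution stays in $[-4/3,4/3]$ and ends within $4M^3\zeta$ of $a_k=a_0+\vartheta f(y)$. The final error is at most $4M^3\zeta+\zeta^4\le\delta$. By \eqref{eq:gronwall}, each operation that is not a recursive call has cost at most $C\zeta^{-28}$. The total cost is at most $2S(SR\zeta^{-4})^{q_{D-1}}+CS\zeta^{-28}$, which is bounded by $(SR/\delta)^{q_D}$ for a suitable $q_D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tracking}}
\begin{proof}
We write $\Pi$ for quantities bounded by a power of $SR/\eps$ whose exponent depends only on $D$. They may change from line to line and do not depend on $T$ or $N$. The exponent $q$ is chosen last, so that $T$ exceeds the finitely many such quantities that occur. Set $\delta=\eps/(50r)$.

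\emph{Step 1: one cycle.} For each action coordinate $j$, form a program with three parts. The instruction $(\log\delta)a$ resets the register. By \eqref{eq:gronwall}, it takes $[-4/3,4/3]$ into $[-2\delta,2\delta]$ at cost $\Pi$. The program of Proposition~\ref{prop:register} then adds $F_j(y)$ up to $\delta$. Let $K_0\le\Pi$ be a cost for these two parts for all $j$. Append zero instructions until the length is $K=\lceil K_0/\delta\rceil$. For $\|y\|_\infty\le R$, every path $a_j$ with $|a_j(0)|\le4/3$ and defect at most $1/K$ satisfies
\begin{equation}\label{eq:cycle}
|a_j(\tau)-F_j(y)|\le4\delta\quad\text{for }\delta K\le\tau\le K,\qquad\text{and}\qquad|a_j(K)|\le4/3 .
\end{equation}

Repeat this cycle $L$ times, where
\[
L=\Bigl\lceil\bigl(\|\varphi\|_\infty K^3\sqrt d\,R+2R\operatorname{Lip}(F)/\delta\bigr)^4\Bigr\rceil .
\]
Since $\operatorname{Lip}(F)\le S^{2D+2}$, we have $L\le\Pi$. In repetition $l=0,\ldots,L-1$, substitute $y=(x,l/L)$. This defines a smooth field $P_j(\tau,x,a_j)$ for $0\le\tau\le\Theta:=KL$. It is a sum of $d+4$ terms $\chi(\tau)z^\nu$ in $z=(x,a)$, each of degree at most three, with $\chi\in C_c^\infty((0,\Theta))$ and $|\chi|,|\chi'|,|\chi''|\le CK$. Put $\kappa=\Theta/T$.

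\emph{Step 2: the readout.} Apply Proposition~\ref{prop:monomial} with $M=R+2\sqrt r$ to each term and to the coordinate $a_j$. We obtain $w^{(j)}$ with $\Erf[(w^{(j)})^2(1+|A|^2+b^2)]\le\Pi T^{14}$, such that $\Erf[w^{(j)}\sigma(A^\top(x,a,t)+b)]$ is within $\Pi\kappa^2$ of $a_j+\kappa P_j(\kappa t,x,a_j)$. This holds for $|x|\le R$, $a\in\Ac$ and $0\le t\le T$.

Let $W_{jk}$ be $1/N$ times the value of $w^{(j)}$ at the $k$th draw. By symmetrization and the contraction inequality \cite[Theorem~4.12]{LedouxTalagrand}, the expected uniform sampling error of coordinate $j$ on this domain is at most
\[
\frac{C(M+T)}{\sqrt N}\,\Erf\bigl[(w^{(j)})^2(|A|^2+b^2)\bigr]^{1/2}.
\]
The sum of these bounds over $j$ is at most $T^9/\sqrt N$. Also $\Erf\|W\|_F^2\le T^{15}/N$. Since $N\ge T^{25}$, Markov's inequality shows that, with probability at least $1-1/T$, all sampling errors are at most $T^{-2}\le\kappa^2$ and $\|W\|_F\le T^9/\sqrt N$. On this event $H\in\HR$, and its readout $\widetilde H$ before clipping satisfies
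\begin{equation}\label{eq:euler}
|\widetilde H_j(x,a,t)-a_j-\kappa P_j(\kappa t,x,a_j)|\le\Pi\kappa^2\qquad(|x|\le R,\ a\in\Ac,\ 0\le t\le T).
\end{equation}

\emph{Step 3: the actions have small defect.} Fix $x\in\mathcal X_R$, so that $|x(s)|\le R$. Let $a(\tau)$ be the piecewise linear path with $a(\kappa t)=\alpha_t$ for $t=0,\ldots,T$. By \eqref{eq:euler}, each coordinate moves by at most $\Pi\kappa\le1/4$ per date, before and after clipping. Let $\tau\in(\kappa(t-1),\kappa t)$ lie in repetition $l$, and suppose that $|a_j(\tau)|\le3/2$. Then $|\alpha_{t-1,j}|\le7/4$, so coordinate $j$ is not clipped at date $t$. The field $P_j$ is $\Pi$-Lipschitz in $(\tau,a_j)$ on the domain of \eqref{eq:euler}, and therefore
\[
|\dot a_j(\tau)-P_j(\tau,x(s_t),a_j(\tau))|\le\Pi\kappa .
\]
Moreover $|s_t-l/L|\le1/L$, and $P_j$ is $\|\varphi\|_\infty K\sqrt d$-Lipschitz in $x$. Thus the defect of $a_j$ during repetition $l$, on the frozen input $y_l=(x(l/L),l/L)$, is at most
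\[
K\Pi\kappa+\|\varphi\|_\infty K^2\sqrt d\,RL^{-1/4}.
\]
Replace $L$ by $16L$ from the start, which makes the second term at most $1/(2K)$. The first term is at most $1/(2K)$ once $q$ is large. By induction on $l$, starting from $a(0)=0$, estimate \eqref{eq:cycle} holds in every repetition.

\emph{Step 4: conclusion.} For $s\in[(l+\delta)/L,(l+1)/L)$ we have $|\alpha_j(s)-a_j(\Theta s)|\le\Pi\kappa\le\delta$ and $|F_j(y_l)-F_j(x(s),s)|\le2R\operatorname{Lip}(F)L^{-1/4}\le\delta$. Hence $|\alpha_j(s)-F_j(x(s),s)|\le6\delta$. The remaining times have measure $\delta$, and there the error is at most $3$ in each coordinate. The integral in \eqref{eq:tracking} is at most $r(36\delta^2+9\delta)\le\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}
\begin{proof}
We change only the cycle in the preceding proof. An instruction for one register may now use other registers as its input vector. The defect of each register is defined by \eqref{eq:defect}, with the current values of the others inserted. The exponents in $\Pi$ are now absolute. Put $\delta'=\delta/(10S^4)$, and split the auxiliary outputs into two banks of $S$ registers.

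The cycle first resets all registers. It then processes the layers in order. Hidden layer $i$, divided by $2S$, is stored in bank $i\bmod2$, and the output layer is stored in the action registers. To write a layer, reset its registers and apply Proposition~\ref{prop:register} with accuracy $\delta'$. The function added to a register is the corresponding rescaled affine function of the preceding bank, or of $y$ for the first layer, clipped to $[0,1]$ for a hidden layer and to $[-1,1]$ for the output. This function lies in $\Nc(1,CS^2)$, so writing a layer has a cost $K_1\le\Pi$. All other registers receive zero instructions. Finally, append zero instructions until the length is $K$, where $K\le\Pi$ is a sufficiently large power of $SK_1/\delta'$.

Suppose that all registers start in $[-4/3,4/3]$ and have defect at most $1/K$. By \eqref{eq:gronwall}, an idle register moves by at most $1/K$. A register being written therefore has defect at most $(1+SK_1^2)/K\le1/K_1$ relative to the frozen content of the preceding bank. Each layer is thus computed from the stored preceding layer with error at most $4\delta'$ per register, which is at most $8S^{3/2}\delta'$ in the Euclidean norm of the unscaled layer. By the Lipschitz hypothesis and induction over the layers, the accumulated error in every layer is at most $10S^4\delta'=\delta$. In particular the upper clipping level in the hidden layers is never reached. Hence \eqref{eq:cycle} holds for the action registers, and all registers end in $[-4/3,4/3]$.

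The new instructions only add monomials of degree one in $z$, and $\operatorname{Lip}(F)\le S$. Steps 2--4 therefore apply to the $r+2S$ outputs with absolute exponents.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Step 1: the features.} The directions of the state components of $A_1,\ldots,A_N$ are independent and uniform on the sphere. Together with $u$ they form $N+1$ unit vectors. Put $\rho=d^{-1/3}$. By the spherical cap bound, the probability that some pair has inner product larger than $\rho$ in modulus is at most $(N+1)^2e^{-d\rho^2/2}\le\exp(-d^{1/3}/4)$ for large $d$. We work on the complementary event. Let $\ell$ be the smallest odd integer with $\ell\ge20\log(N+1)/\log d$. For large $d$ we have $2\rho\le d^{-1/4}$, and \eqref{eq:coherence} holds with $N+1$ in place of $N$. Since $\ell\le C\log N/\log d$, it suffices to show that $\Delta:=J(H)-J^\star\ge c\ell^{-7}$ for every $H\in\HM$.

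\emph{Step 2: the optimal feedback.} Let $\varsigma=\sqrt{2(1-s)}$, and let $\xi$ be a standard normal variable. Then $H^\star(x,s)=-u\,\psi_s(u^\top x)$, where
\[
\psi_s(y)=\frac{\E[\mathbf 1\{y+\varsigma\xi>0\}e^{-\sigma(y+\varsigma\xi)}]}{\E[e^{-\sigma(y+\varsigma\xi)}]} .
\]
Since $\sigma$ is $1$-Lipschitz, for $y\ne0$,
\begin{equation}\label{eq:step}
|\psi_s(y)-\mathbf 1\{y>0\}|\le\frac{\E[\mathbf 1\{\varsigma|\xi|\ge|y|\}e^{\varsigma|\xi|}]}{\E[e^{-\varsigma|\xi|}]}\le\frac{C(1-s)^2}{y^4}.
\end{equation}
Fix $s\in I:=[1-c_1\ell^{-5/2},1)$, where $c_1\le1/4$ is a small absolute constant. Let $s'\le s$ be the last decision time. Since $T\ge2$, we have $s'\ge1/2$. For $|\eta|\le1/(4\ell)$, define $f_1(y)=\psi_s(\sqrt{2s'}\,y+\eta)$.

With probability $\frac12e^{-1/2}$, a standard Gaussian $Z\in\R^2$ has $|Z|\ge1$ and an angle at distance at least $\pi/(4\ell)$ from $\pi/2+(\pi/\ell)\mathbb Z$. In that case $|Z^\top e_i|\ge1/(2\ell)$ for all $i$. Each number $\sqrt{2s'}\,Z^\top e_i+\eta$ then has the sign of $Z^\top e_i$ and modulus at least $1/(4\ell)$. Exactly $\ell$ cyclically consecutive ones are positive. As $\ell$ is odd, the alternating sum of their positivity indicators is $\pm1$. By \eqref{eq:step},
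\[
|\mathsf Df_1(Z)|\ge1-C(1-s)^2\ell^5\ge1-Cc_1^2\ge1/2 .
\]

\emph{Step 3: the error under the uncontrolled law.} Let $\Pp^0$ be the law of $\sqrt2B$. Regard $\alpha(s)$ as a function of the path $X$, and let
\[
E_s=\{|\alpha(s)-H^\star(X(s),s)|\ge1/(100\ell)\}.
\]
Outside $E_s$ no coordinate of the action is clipped, because $|H^\star|\le1$. Hence $E_s$ contains the event
\begin{equation}\label{eq:rawevent}
\bigl|u^\top\widetilde H(X(s'),t)+\psi_s(u^\top X(s))\bigr|\ge1/(100\ell),
\end{equation}
where $\widetilde H$ is the readout before clipping and $s_t=s'$. The first term is a sum of $N$ ridge functions of $X(s')$ in the feature directions, with the output bias absorbed into one of them. Under $\Pp^0$, the vector $X(s')/\sqrt{2s'}$ is standard Gaussian. The increment $\eta=u^\top(X(s)-X(s'))$ is independent of it, centered Gaussian and of variance at most one. Thus $|\eta|\le1/(4\ell)$ with probability at least $c/\ell$. Given such an $\eta$, Proposition~\ref{prop:ridge} with $\lambda_0=1/2$ shows that \eqref{eq:rawevent} has probability at least $1/(1000\ell)$. Therefore $\Pp^0(E_s)\ge c\ell^{-2}$.

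\emph{Step 4: change of measure.} Let $\Pp^H$ be the law of the controlled state, and define $\Pp^\star$ by $d\Pp^\star/d\Pp^0=e^{J^\star-g(X(1))}$. Girsanov's theorem gives $\mathrm{KL}(\Pp^H\|\Pp^0)=\Epath\int_0^1|\alpha|^2ds$, so $\mathrm{KL}(\Pp^H\|\Pp^\star)=\Delta$. By H\"older's inequality,
\[
\Pp^0(E_s)\le\Pp^\star(E_s)^{4/5}\bigl(\E^0[e^{4g(X(1))-4J^\star}]\bigr)^{1/5}\le C\,\Pp^\star(E_s)^{4/5}.
\]
Hence $\Pp^\star(E_s)\ge c_2\ell^{-5/2}$ for an absolute $c_2>0$. Pinsker's inequality gives $\Pp^H(E_s)\ge c_2\ell^{-5/2}-\sqrt{\Delta/2}$. If $\Delta\ge\frac12c_2^2\ell^{-5}$, we are done. Otherwise $\Pp^H(E_s)\ge\frac12c_2\ell^{-5/2}$ for all $s\in I$, and \eqref{eq:verification} yields
\[
\Delta\ge c_1\ell^{-5/2}\cdot(100\ell)^{-2}\cdot\tfrac12c_2\ell^{-5/2}=c\,\ell^{-7}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Constants may depend on $L_0$. The Burkholder--Davis--Gundy inequality holds in Euclidean spaces with constants independent of the dimension. Together with Gronwall's inequality it gives $\Epath|X(s)-X(s')|^8\le Cd^{8p}|s-s'|^4$ for every action process. By Kolmogorov's continuity estimate and Markov's inequality, $\Pp(X\notin\mathcal X_R)\le Cd^p/R$ for every action process.

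For $R\ge2$, take the network that approximates $H^\star$ to accuracy $1/R$, and clip its outputs to $[-1,1]$ with one more layer. This gives $F\in\Nc(D+1,2(dR)^p)$ with no larger error. Apply Theorem~\ref{thm:tracking} to $F$ with accuracy $1/R$. This requires only that $T$ exceed a fixed power of $dR$. Splitting according to whether $X\in\mathcal X_R$, we find that the resulting policy satisfies
\begin{equation}\label{eq:residual}
\Epath\int_0^1|\alpha(s)-H^\star(X(s),s)|^2ds\le\frac2R+\frac2{R^2}+\frac{8r}R+9r\,\frac{Cd^p}R\le\frac{Cd^{2p}}R .
\end{equation}
So far we have used neither the loss nor the Lipschitz property of $H^\star$.

Let $(X^\star,\alpha^\star)$ be the benchmark trajectory with the same Brownian motion. Since
\[
|\alpha-\alpha^\star|\le|\alpha-H^\star(X,s)|+L_0|X-X^\star|,
\]
Doob's and Gronwall's inequalities bound $\Epath[\|X-X^\star\|_\infty^2+\|\alpha-\alpha^\star\|_{L^2}^2]$ by a constant times \eqref{eq:residual}. The loss estimate is uniform in $\beta$, so $|J(H)-J(H^\star)|\le Cd^{2p}/\sqrt R$. Choose $R=C'd^{4p}/\eps^2$ with $C'$ large.
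\end{proof}

\subsection{Proof of Theorem~\ref{thm:semilinear}}
\begin{proof}
It suffices to show that $H^\star$ is $(D',p')$-expressible, with $D',p'$ depending only on $D,p$. Indeed, \eqref{eq:residual} then applies to \eqref{eq:semilinear}, and its left-hand side equals $J(H)-J^\star$ by \eqref{eq:verification}.

Fix $R\ge2$, and call a quantity polynomial if it is bounded by a power of $dR$ whose exponent depends only on $D,p$. Let $|x|\le R$ and $\varsigma=\sqrt{2(1-s)}\in[\sqrt{2/R},\sqrt2]$. For a standard Gaussian $G\in\R^d$, set $\bar g=\E[g(x+\varsigma G)]$ and $Y=g(x+\varsigma G)-\bar g$. Gaussian integration by parts gives
\begin{equation}\label{eq:bismut}
H^\star(x,s)=\frac{\E[e^{-Y}G]}{\varsigma\,\E[e^{-Y}]} .
\end{equation}
We have $\E[e^{-Y}]\ge1$ and $|H^\star|\le1$. Errors of size $\eta\le1/2$ in the two expectations therefore change the quotient by at most $C\sqrt R\,\eta$.

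Let $U=C_1dR^2$ with $C_1$ a large absolute constant, and put $e(y)=\min\{e^{-y},U\}$. This function is bounded by $U$ and $U$-Lipschitz, and $0\le e^{-y}-e(y)\le e^{-2y}/U$. Gaussian concentration gives $\E[e^{\lambda Y}]\le e^{\lambda^2}$ for all real $\lambda$. Replacing $e^{-Y}$ by $e(Y)$ thus changes both expectations in \eqref{eq:bismut} by at most $C\sqrt d/U$.

Consider the integrands $g(x+\varsigma G)-g(0)$, $e(Y)$ and $e(Y)G_j$ for $1\le j\le d$. They and their Lipschitz constants in $(x,\varsigma)$ are bounded by a polynomial quantity times $(1+|G|)^2$. The parameter lies in a ball of $\R^{d+1}$. The volumetric covering bound and the bracketing maximal inequality \cite[Corollary~19.35]{vdV} therefore bound the expected uniform error of their $k$-sample means by a polynomial quantity divided by $\sqrt k$. By Markov's inequality, there are deterministic points $G^1,\ldots,G^k$, with $k$ polynomial and $k^{-1}\sum_i|G^i|\le4\sqrt d$, for which all these errors are at most $U^{-2}$.

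By Assumption~\ref{ass:terminal}, some network $\widehat g$ of depth at most $D$ and polynomial size is within $U^{-2}$ of $g$ at all points $x+\varsigma G^i$ under consideration. Put
\[
\widehat Y_i=\widehat g(x+\varsigma G^i)-\frac1k\sum_{j=1}^k\widehat g(x+\varsigma G^j),\qquad
\overline H(x,s)=\frac{k^{-1}\sum_ie(\widehat Y_i)G^i}{\varsigma\max\{k^{-1}\sum_ie(\widehat Y_i),\,1/2\}} .
\]
Each $\widehat Y_i$ is within $3U^{-2}$ of the value of $Y$ at $G^i$. The two averages are hence within $C\sqrt d/U$ of the expectations in \eqref{eq:bismut}. It follows that $|\overline H-H^\star|\le1/(2R)$ when $C_1$ is large.

The map $\overline H$ is a composition of a bounded number of stages. Each stage applies polynomially many of the following operations in parallel: an affine map with polynomial coefficients, the network $\widehat g$, a product of two numbers, or one of the univariate functions $\sqrt{2(1-s)}$, $1/\sqrt{2(1-s)}$, $e(y)$ and $1/\max\{y,1/2\}$. Products reduce to squares by polarization. On the relevant ranges, all values and all Lipschitz constants are polynomial. Piecewise linear interpolation approximates each univariate function to any inverse polynomial accuracy by one hidden layer of polynomial size. Since there are boundedly many stages, these errors are amplified only by a polynomial factor. We obtain a network of depth at most $D+C$ and polynomial size within $1/(2R)$ of $\overline H$.
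\end{proof}

\subsection{Proof of Theorem~\ref{thm:erm}}
\begin{proof}
By Markov's inequality, $\sum_k(|A_k|+|b_k|)\le CNT\sqrt d\le N^2$ with probability at least $1-1/T$, after enlarging $q$ if necessary. Fix a draw for which this bound and the conclusion of Theorem~\ref{thm:semilinear} hold. Readouts in $\HR$ have $\|W\|_F\le1$. Each policy is therefore $N^2$-Lipschitz in its input, and
\[
|H_W(z,t)-H_{W'}(z,t)|\le N^2(1+|z|+T)\|W-W'\|_F .
\]
Along any trajectory, $|z|\le6\sqrt d+\sqrt2\|B\|_\infty$. For two readouts driven by the same Brownian path, the quantity $E_t=|X(s_t)-X'(s_t)|+|\alpha_{t-1}-\alpha'_{t-1}|$ satisfies $E_1=0$ and
\[
E_{t+1}\le(1+3N^2)E_t+CN^3(1+\|B\|_\infty)\|W-W'\|_F .
\]
Hence the pathwise loss is Lipschitz in $W$ with constant $N^{C_2T}(1+\|B\|_\infty)$, for an absolute $C_2$.

Subtract $g(\sqrt2B(1))$ from the loss. This changes neither the empirical minimizers nor differences of objectives, and the new loss is bounded in modulus by $4d+4\sqrt d\le8d$. The set of readouts has a net of radius $N^{-C_2T}/n$ whose log-cardinality is at most $CdNT\log(nN)$. Hoeffding's maximal inequality on the net, together with $\E\|B\|_\infty\le2\sqrt d$, bounds the expected uniform deviation between the empirical and population means of the new loss by
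\[
Cd\sqrt{\frac{dNT\log(nN)}n}+\frac{C\sqrt d}n .
\]
The excess $J(\widehat H)-\inf_{\HR}J$ is at most twice this uniform deviation. Theorem~\ref{thm:semilinear} completes the proof.
\end{proof}

\end{document}
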